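\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\Val}{\mathsf{Val}}
\DeclareMathOperator{\ncrk}{ncrk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Cost of Hypergradients:\\ Optimal Implicit Differentiation at Every Order}
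\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel optimization, a hypergradient is usually obtained from two iterative solves, one for the inner problem and one for an adjoint system.
Super-efficient formulas, and methods that recycle the inner iterations, try to do better.
We determine the best possible cost, over all randomized black-box algorithms, for strongly convex inner problems and for contractive fixed points.
For any prescribed family of derivatives of the outer objective, accuracy $\eps$ requires $r$ times the oracle calls of one inner solve, up to an additive $O(\log\log(1/\eps))$.
The integer $r$ is the noncommutative rank of a family of Hankel matrices, and the cost is halved when the inner and outer functions coincide.
One has $r=2$ for the hypergradient, and $r=k+2$ for the Hessian in $k$ hyperparameters or for its trace alone.
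Solving the whole bilevel program, when its objective is strongly convex, also costs exactly two solves.
The proof yields a sharp direct-sum theorem for linear systems as well.
\end{abstract}

\section{Introduction}

Differentiating through the solution of an equation is the basic operation of hyperparameter tuning \citep{pedregosa}, implicit deep learning \citep{bai} and simulation-based design \citep{gauger}.
The solution comes from an iterative method, so the derivative carries an error, and estimators compete on how fast this error decays.
This paper finds the fastest decay that any estimator can reach for a given amount of work, for the gradient and for all higher derivatives.

\paragraph{Bilevel Optimization.}
For smooth $g:\R^d\times\R^k\to\R$ and $F:\R^d\times\R^k\to\R^d$, consider
\begin{equation}\label{eq:bilevel}
\min_y\ h(y)=g(x^\star(y),y)\quad\text{s.t.}\quad F(x^\star(y),y)=0 .
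\end{equation}
The inner dimension $d$ is large, and the Jacobian $F_1=\nabla_xF$ is accessed through products with vectors.

\paragraph{IFT Formula.}
The implicit function theorem (IFT) gives
\begin{equation}\label{eq:ift}
\nabla h(y)=g_2+F_2^\top\lambda^\star(y),\qquad F_1^\top\lambda^\star(y)+g_1=0,
\end{equation}
with all derivatives taken at $(x^\star(y),y)$.
If the inner solver converges at a linear rate $q$, splitting $N$ iterations between $x^\star$ and $\lambda^\star$ gives an error of about $q^{N/2}$.

\paragraph{Super Efficiency.}
An estimator is super efficient when its error is quadratic in the error on $x^\star$ \citep{ablin}.
\citet{ye} asked whether preconditioning or reparameterizing the inner problem improves on \eqref{eq:ift}.
They showed that a Newton preconditioner is super efficient, and pointed out that applying it is expensive.
In the same spirit, \citet{ramzi} reuse information from the inner solve to avoid the adjoint solve.
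These works lead to a common question: once all the work is counted, can anything beat $q^{N/2}$?

Under linear convergence, squaring the error amounts to doubling the number of iterations.
A complexity bound stated up to a constant factor therefore cannot distinguish a super-efficient estimator from the plain one, or a free backward pass from a full one.
An answer requires the exact leading term.

\paragraph{Contributions and Paper Organization.}
\begin{itemize}
\item Sec.~\ref{sec:cost} states the main result, Theorem~\ref{thm:main}. It gives the exact cost, in inner solves, of any family of derivatives of $h$. Table~\ref{tab:cost} lists examples.
\item Sec.~\ref{sec:upper} attains this cost by expanding $x^\star$ and $\lambda^\star$ modulo two ideals of polynomials.
\item Sec.~\ref{sec:lower} gives the matching lower bound for all adaptive randomized algorithms.
\item Sec.~\ref{sec:compare} derives the exact price of super efficiency, of solving \eqref{eq:bilevel}, of giving up reverse mode, and of solving several linear systems with one matrix.
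\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Quantity & Bilevel problem & Value function ($g=f$)\\ \hline
$h$ & $1$ & $1/2$\\
$\nabla h$ & $2$ & $1$\\
$u^\top\nabla^2h\,u$, for a given $u\neq0$ & $3$ & $3/2$\\
$\nabla^2h\,u$, for $u\neq0$ and $k\ge2$ & $4$ & $2$\\
$\nabla^2h$, or only $\tr\nabla^2h$ & $k+2$ & $(k+2)/2$\\
$\nabla^ph$ & $r_{k,p}=\binom{k+\lfloor p/2\rfloor}{k}+\binom{k+\lceil p/2\rceil-1}{k}$ & $r_{k,p}/2$\\[2pt] \hline
\end{tabular}
\caption{Optimal cost, in inner solves, with $k$ hyperparameters.}\label{tab:cost}
\end{table}

\paragraph{Related Work.}
Convergence rates are known for many particular estimators, based on implicit or automatic differentiation \citep{gilbert,pedregosa,grazzi,ablin,ye}.
Recent bilevel lower bounds concern the search for a stationary point of $h$, and hold up to constant or logarithmic factors \citep{chen,pan,zhang}.
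To our knowledge, the optimal rate was not known even for the first derivative.

Economical formulas for higher derivatives are classical in quantum chemistry.
They include Wigner's $2n+1$ rule, its $2n+2$ analogue for multipliers \citep{helgaker}, and the intermediate rules of \citet{kristensen}.
Doubling the accuracy of a functional with a Lagrangian is also standard \citep{pierce}, as is Taylor arithmetic \citep{griewank}.
Our algorithm combines these ideas.
The new content is the general formula and the proof that no algorithm does better.
In particular, the $2n+1$ and $2n+2$ rules are optimal for the full tensor $\nabla^ph$.

For one positive definite system with condition number $\kappa$, the deterministic lower bound is due to \citet{ny}.
For randomized algorithms, \citet{dem} improve on \citet{braverman} and obtain nearly $\frac14\sqrt\kappa\log(1/\eps)$ products, about half of the count of conjugate gradients.
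Prop.~\ref{prop:systems} closes this gap.
As in those two papers and in \citet{simchowitz}, we use the fact that the unexplored block of an invariant random matrix stays random.
Determinant potentials appear in \citet{morgenstern} and \citet{simchowitz}.
The link between determinants and noncommutative rank comes from operator scaling \citep{ggow}.

\paragraph{Notation.}
On $F$, $f$, $g$ and $T$, the subscripts $1$ and $2$ denote derivatives in $x$ and $y$.
Norms are Euclidean or operator norms, and $\vol(Y)=\det(Y^\top Y)^{1/2}$.
The constants $c,C>0$ and those in $O(\cdot)$ may depend on the class parameters and on the requested quantity.
They never depend on $d$, $N$ or $\eps$.

\section{Cost of an Estimator}\label{sec:cost}

Fix integers $k,p\ge1$ and a bound $\Lambda\ge4$.
An \emph{instance} is a smooth pair $(F,g)$, in any dimension $d$, with two properties.
First, $\norm{x^\star(y)}\le1$ for $\norm y\le1$.
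Second, the derivatives of $F$ and $g$ of orders $1$ to $p+2$ have norm at most $\Lambda$ for $\norm x\le3$ and $\norm y\le1$.

\begin{definition}[Problem classes]
We consider three classes of instances, each with a rate $q\in(0,1)$.
\begin{itemize}
\item $\Min$: $F=f_1$ with $\kappa^{-1}I\preceq F_1\preceq I$, for a fixed $\kappa>1$. Here $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.
\item $\Val$: the instances of $\Min$ with $g=f$, so that $h(y)=\min_xf(x,y)$. The rate is the same.
\item $\Fix$: $F(x,y)=x-T(x,y)$ with $\norm{T_1}\le q$, for a fixed $q$.
\end{itemize}
\end{definition}

A \emph{call} returns one of $F(x,y)$, $F_1(x,y)u$ or $F_1(x,y)^\top u$, at arguments chosen by the algorithm.
A call to $F$ also returns $f(x,y)$ when $f$ exists.
All other derivatives of $F$ and $f$ are free, and so is exact arithmetic.
In $\Min$ and $\Fix$, the function $g$ is known entirely.
Algorithms are arbitrary measurable, adaptive, randomized procedures.
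Any preconditioner or reparameterization built from calls is thus covered.

\begin{definition}[Cost]
For a given quantity and class, $N(\eps)$ is the least $N$ such that some algorithm with at most $N$ calls has error at most $\eps$, with probability at least $2/3$, on every instance. Let
\[
n(\eps)=\frac{\log(1/\eps)}{\log(1/q)} .
\]
The quantity \emph{costs $r$ solves} if $N(\eps)/n(\eps)\to r$ as $\eps\to0$.
\end{definition}

The unit is the natural one: $x^\star(0)$ costs one solve, by Appendix~\ref{app:upper} and Prop.~\ref{prop:systems}.

\paragraph{Families of Derivatives.}
We take derivatives at $y=0$.
Let $\cR$ be the algebra of polynomials in $y$ modulo the monomials of degree greater than $p$, and let $\fm$ be the ideal of those that vanish at $0$.
A smooth function is identified with its Taylor polynomial in $\cR$.
A \emph{family of derivatives} is a finite list $\cD=(\ell_i)$ of linear forms on $\cR$, not all zero.
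The quantity to compute is $\cD h=(\ell_i(h))_i$.
Each $\ell_i$ has a Hankel matrix
\[
H_i=\big[\ell_i(y^{\alpha+\beta})\big]_{|\alpha|,|\beta|\le p},
\]
which represents the bilinear form $(a,b)\mapsto\ell_i(ab)$ on $\cR$.

The \emph{noncommutative rank} of a finite list of real $m\times m$ matrices $S_i$ is
\begin{align}
\ncrk(S_i)&=\min\{\codim U+\codim V:\ u^\top S_iv=0\text{ for all }i,\ u\in U,\ v\in V\}\label{eq:ncmin}\\
&=\max\Big\{\tfrac1t\rank\textstyle\sum_iS_i\otimes X_i:\ t\ge1,\ X_i\in\R^{t\times t}\Big\},\label{eq:ncmax}
\end{align}
where $U,V$ range over subspaces of $\R^m$.
The equality of \eqref{eq:ncmin} and \eqref{eq:ncmax} is a known theorem, valid over any infinite field \citep{fortin,iqs}.
For a single matrix, this is the usual rank.
We set $r(\cD)=\ncrk(H_i)$.

\begin{theorem}[Exact cost]\label{thm:main}
For every family of derivatives $\cD$, the complexity of computing $\cD h$ satisfies, as $\eps\to0$,
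\begin{align*}
N(\eps)&=r(\cD)\,n(\eps)+O(\log\log(1/\eps))&&\text{on $\Min$ and on $\Fix$},\\
N(\eps)&=\tfrac12\,r(\cD)\,n(\eps)+O(\log\log(1/\eps))&&\text{on $\Val$}.
\end{align*}
The upper bounds are deterministic. The lower bounds already hold when $F$ is affine in $x$.
\end{theorem}

Equivalently, the best error after $N$ calls is $q^{N/r(\cD)}$, or $q^{2N/r(\cD)}$ on $\Val$, up to a power of $N$.

\paragraph{Computing the Cost.}
The minimum in \eqref{eq:ncmin} has more structure for Hankel matrices.
Call a pair of ideals $\cI\subseteq\cJ$ of $\cR$ \emph{admissible} if every $\ell_i$ vanishes on $\cI\cJ$.
We allow $\cJ=\cR$.

\begin{proposition}[Ideals and matchings]\label{prop:ideals}
One has $r(\cD)=\min(\codim\cI+\codim\cJ)$ over admissible pairs.
If $\cD$ consists of the partial derivatives $\partial^\gamma$, $\gamma\in\Gamma$, then $r(\cD)$ is the size of a maximum matching in the bipartite graph with edges $\{(\alpha,\beta):\alpha+\beta\in\Gamma\}$.
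\end{proposition}

\begin{proof}
An admissible pair is feasible in \eqref{eq:ncmin}, which gives one inequality.
Suppose that $(U,V)$ and $(U',V')$ are optimal in \eqref{eq:ncmin}.
Then $(U+U',V\cap V')$ and $(U\cap U',V+V')$ are feasible and their costs add up to $2r(\cD)$, so both are optimal.
Hence there is a unique optimal pair $(U,V)$ with $\dim U$ maximal.

For a unit $a\in\cR$, the pair $(aU,a^{-1}V)$ is also optimal, so it equals $(U,V)$.
The units span $\cR$, so $U$ and $V$ are ideals.
Put $\cI=U\cap V$ and $\cJ=U+V$.
Then $\cI\cJ\subseteq UV$, and the sum of the codimensions is unchanged.

For partial derivatives, uniqueness also makes $U$ and $V$ invariant under rescaling of each $y_j$, so they are spanned by monomials.
A monomial pair is feasible exactly when the omitted monomials form a vertex cover of the graph.
K\H{o}nig's theorem concludes the proof.
\end{proof}

For $\nabla^ph$, the graph is a disjoint union of complete bipartite graphs between degrees $j$ and $p-j$. Hence
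\[
r(\cD)=\sum_{j=0}^p\binom{k-1+\min(j,p-j)}{k-1}=r_{k,p}.
\]
For the forms $\langle S_i,\nabla^2h\rangle$, with $S_i$ symmetric, the Hankel matrices split into blocks of degrees $(0,2)$, $(1,1)$ and $(2,0)$.
By \eqref{eq:ncmax}, $r(\cD)=2+\ncrk(S_i)$.
These two formulas give Table~\ref{tab:cost}.

\begin{remark}
The usual rank would not suffice.
For $k=6$, take the three derivatives $(\partial_i\partial_{j+3}-\partial_j\partial_{i+3})h$ with $1\le i<j\le3$.
Skew-symmetric $3\times3$ matrices have rank at most $2$ and noncommutative rank $3$.
So each nonzero linear combination of these derivatives costs $6$ solves, while the three together cost $8$.
For rational data, $r(\cD)$ is computable in time polynomial in the size of the matrices $H_i$ \citep{ggow,iqs}.
\end{remark}

\section{Proposed Strategy}\label{sec:upper}

Let $\cL(x,\lambda,y)=g(x,y)+\lambda^\top F(x,y)$, and fix an admissible pair $\cI\subseteq\cJ$.
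The strategy has three steps.
\begin{enumerate}
\item Compute a polynomial $\bar x(y)$ equal to $x^\star(y)$ modulo $\cI$. This takes $\codim\cI$ solves.
\item Compute a polynomial $\bar\lambda(y)$ equal to $\lambda^\star(y)$ modulo $\cJ$. This takes $\codim\cJ$ solves.
\item Apply $\cD$ to the explicit function $y\mapsto\cL(\bar x(y),\bar\lambda(y),y)$.
\end{enumerate}
Since $\cL$ is stationary in $(x,\lambda)$, the truncation error lies in $\cI\cJ$, where $\cD$ vanishes.
For the hypergradient, $\cI=\cJ=\fm$ gives the IFT formula, and $(\cI,\cJ)=(\fm^2,\cR)$ gives forward mode.
On $\Val$ the multiplier is zero, and the coefficients of $\bar x$ along $\cJ$ need only half as many digits.

\begin{proposition}[Upper bound]\label{prop:upper}
For any admissible pair, the strategy reaches error $\eps$ with
\[
(\codim\cI+\codim\cJ)\,n(\eps)+O(\log\log(1/\eps))
\]
calls on $\Min$ and $\Fix$. On $\Val$, the leading term is halved.
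\end{proposition}

The proof is in Appendix~\ref{app:upper}.
It uses only $O(1)$ contractions of free derivatives with vectors, so Theorem~\ref{thm:main} is unchanged if these are charged too.

\section{Lower Bound}\label{sec:lower}

We first treat an unknown $d\times d$ matrix $A$, accessed through products with $A$ or $A^\top$.
Fix $m$, let $B$ consist of the first $m$ columns of $I_d$, and put $G=B^\top A^{-1}B$.
There are two settings, each with a compact set $\cG$ containing $G$ and an exponent $\omega$:
\begin{align*}
&\text{(S)}\quad A=A^\top,\ \ \kappa^{-1}I\preceq A\preceq I, && \cG=\{G=G^\top: I\preceq G\preceq\kappa I\}, &&\omega=2;\\
&\text{(C)}\quad \norm{I-A}\le q, && \cG=\{G:\norm G\le(1-q)^{-1}\}, &&\omega=1.
\end{align*}
In (S), the rate $q$ is that of $\Min$, and gradients in $G$ are symmetric matrices.

\begin{proposition}[Functions of an inverse]\label{prop:core}
Let $\Phi=(\Phi_i)$ be a finite list of rational functions whose denominators do not vanish on $\cG$.
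Assume that $\ncrk(\nabla\Phi_i(G))\ge r\ge1$ for all $G\in\cG$.
For $N$ large enough and $d=N^7$, suppose that a randomized algorithm uses at most $N$ products and estimates $\Phi(G)$ within $\eps$, with probability at least $2/3$, for every allowed $A$. Then
\[
\eps\ge c\,N^{-27}q^{\omega N/r}.
\]
Consequently, an algorithm valid in all dimensions needs $(r/\omega)\,n(\eps)-O(\log\log(1/\eps))$ products.
\end{proposition}

The proof is in Appendix~\ref{app:lower}, and its idea is as follows.
Let $Y$ be the part of $A^{-1}B$ orthogonal to the past queries.
For a suitable random $A$, a query in a direction $v$ replaces the component of $Y$ along $v$ by $q$ times a fresh direction.
However cleverly $v$ mixes the columns of $Y$, this shrinks $\vol(Y)$ by at most one factor $q$.
In (S), the sensitivity of $\Phi_i$ to the unexplored block of $A$ is $-Y\nabla\Phi_iY^\top$.
The noncommutative rank measures how small $\vol(Y)$ must be for all these matrices to be small.

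\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Props.~\ref{prop:ideals} and~\ref{prop:upper}.
For the lower bounds, let $u(y)=(y^\alpha)_{|\alpha|\le p}$, so that $\ell_i(u^\top Gu)=\langle H_i,G\rangle$.
Let $\tau>0$ be a small constant.

For $\Val$, use (S) with $f=\frac12x^\top Ax-\tau x^\top Bu(y)$.
Then $h=-\frac{\tau^2}2u^\top Gu$.
So $\cD h$ is linear in $G$, with $r=r(\cD)$ and $\omega=2$.

For $\Fix$, use (C) with $F=Ax-\tau Bu(y)$ and $g=\tau x^\top Bu(y)$.
Then $h=\tau^2u^\top Gu$, with $r=r(\cD)$ and $\omega=1$.

For $\Min$, use (S) with $m$ doubled and $B=[B_1,B_2]$.
Take $f=\frac12x^\top Ax-\tau x^\top B_1u(y)$ and $g=\tau x^\top B_2u(y)$.
Then $h=\tau^2u^\top G_{21}u$, where $G_{21}=B_2^\top A^{-1}B_1$.
The gradients are $\frac{\tau^2}{2}\left[\begin{smallmatrix}0&H_i\\H_i&0\end{smallmatrix}\right]$, so $r=2r(\cD)$ by \eqref{eq:ncmax}, and $\omega=2$.

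For small $\tau$, these instances belong to their classes.
The free quantities do not depend on $A$, and each call is simulated by one product.
Prop.~\ref{prop:core} gives the three bounds.
\end{proof}

\section{Comparison Between Methods}\label{sec:compare}

\paragraph{The Price of Super Efficiency.}
Since the hypergradient costs two solves, the plain IFT formula with an optimal solver has the best possible rate.
This holds even for one hyperparameter.
It also determines what must be paid after the inner solve.

\begin{proposition}[Estimators of order $a$]
Fix $a\ge1$ and consider $\Min$ or $\Fix$.
Suppose that a forward pass of $n(\delta)+O(\log\log(1/\delta))$ calls has found $x^\star(0)$ within $\delta$.
To estimate $\nabla h(0)$ within $O(\delta^a)$ on the whole class,
\[
(2a-1)\,n(\delta)+O(\log\log(1/\delta))
\]
further calls are necessary and sufficient, even with access to the entire forward pass.
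\end{proposition}

\begin{proof}
Necessity is Theorem~\ref{thm:main} applied to the two phases together.
For sufficiency, continue the inner solver of Appendix~\ref{app:upper} from $\delta$ to $\delta^a$, and then solve the adjoint system within $\delta^a$.
\end{proof}

For $a=1$, recycling the forward pass cannot save any fixed fraction of the backward pass in the worst case.
For $a=2$, super efficiency costs three more forward passes.
This is attained by the Newton preconditioner of \citet{ye}, with its two linear systems solved iteratively.
On $\Val$, the optimal cost of $\nabla h$ is already attained by evaluating $f_2$ at the approximate minimizer.

\paragraph{Solving the Bilevel Program.}
One-shot design methods aim for a bounded ratio between the cost of optimization and that of one simulation, called the retardation factor \citep{gauger}.
For a fixed number of design variables, its best asymptotic value is $2$, whatever the outer conditioning.

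\begin{proposition}[Two solves for the whole program]\label{prop:whole}
Fix $0<\nu\le1/2$.
Restrict $\Min$ or $\Fix$ to the instances for which $h$ is $\nu$-strongly convex on the unit ball, with minimizer $\norm{y^\star}\le1/2$.
Then $y^\star$ costs exactly two solves.
\end{proposition}

\paragraph{Forward and Reverse Mode.}
Transposed products are what makes the cost of the hypergradient independent of $k$.

\begin{proposition}[No transposes]\label{prop:forward}
On $\Fix$, if products with $F_1^\top$ are forbidden, then $\nabla h(0)$ costs exactly $k+1$ solves.
\end{proposition}

These two propositions are proved in Appendices~\ref{app:whole} and~\ref{app:forward}.

\paragraph{Several Linear Systems.}
Block methods and Krylov recycling share work between right-hand sides.
The worst-case saving is of lower order.

\begin{proposition}[Direct sum]\label{prop:systems}
In setting (S) or (C), solving $j$ systems $Ax=b_1,\dots,Ax=b_j$ with unit right-hand sides, each within $\eps$, has randomized complexity $j\,n(\eps)+O(\log\log(1/\eps))$.
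\end{proposition}

\begin{proof}
For the upper bound, solve the systems separately.
For the lower bound in (S), take $m=2j$ and $\Phi=\tr G_{21}$, whose gradient has rank $2j$.
In (C), take $m=j$ and $\Phi=\tr G$.
The solutions for the first $j$ columns of $B$ determine $\Phi$ within $j\eps$, so Prop.~\ref{prop:core} applies.
\end{proof}

In (S), one has $1/\log(1/q)\sim\sqrt\kappa/2$ for large $\kappa$.
The case $j=1$ shows that randomization does not improve the leading constant of conjugate gradients.

\section*{Conclusion}

Practitioners measure implicit differentiation by counting solves.
Theorem~\ref{thm:main} shows that the smallest such count is the true oracle complexity, and identifies it with a rank.
The result concerns high accuracy, a fixed number of hyperparameters, and an inner dimension that is large compared with the number of calls.
A better rate must come from outside this regime, or from information beyond products with $F_1$, such as its entries or sparsity pattern.
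The exact cost when $d$ is comparable to $N$ remains open.

\appendix
\section*{Appendix}
\section{Proof of Propositions}

\subsection{Proposition~\ref{prop:upper}}\label{app:upper}

\paragraph{One solve.}
A linear system in $F_1$ or $F_1^\top$ is solved to relative error $\theta$ with $n(\theta)+O(1)$ calls, by Chebyshev iteration on $\Min$ and by the Neumann series on $\Fix$.
On $\Fix$, iterating $T$ finds $x^\star$ within $\eps$ in $n(\eps)+O(1)$ calls.

On $\Min$, $O(1)$ gradient steps from $0$ bring the error below a small constant $\delta_0$.
Suppose that the error is at most $\delta\in(\eps,\delta_0]$, and put $\delta'=\max(\delta^{3/2},\eps)$.
The exact Newton step has norm at most $\kappa\delta$, and leaves an error of at most $\kappa\Lambda\delta^2/2\le\delta'/2$.
Computing it to relative error $\delta'/(2\kappa\delta)$ gives error $\delta'$, with $n(\delta'/\delta)+O(1)$ calls.
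There are $O(\log\log(1/\eps))$ such steps and their costs telescope.
The total is $n(\eps)+O(\log\log(1/\eps))$.

\paragraph{Triangular systems.}
Put $a=\codim\cI$ and $b=\codim\cJ\le a$.
Since $\cD$ is nonzero, $a\ge1$.
Refine $\cR\supseteq\cJ\supseteq\cI$ to a composition series
\[
\cR=\cI_0\supset\cI_1=\fm\supset\dots\supset\cI_a=\cI,\qquad \cI_b=\cJ.
\]
Since $\cR$ is local, each quotient has dimension one and $\fm\cI_j\subseteq\cI_{j+1}$.
Choose polynomials $e_j\in\cI_j\setminus\cI_{j+1}$, with $e_0=1$.
Write $[\cdot]_j$ for the coordinate along $e_j$ in the basis $e_0,\dots,e_{a-1}$ of $\cR/\cI$. Define
\[
x_j=[x^\star]_j,\qquad \lambda_j=[\lambda^\star]_j,\qquad \bar x=\sum_{j<a}x_je_j,\qquad\bar\lambda=\sum_{j<b}\lambda_je_j ,
\]
and let $x_{<j}$ and $\lambda_{<j}$ denote the partial sums.
Then $x_0=x^\star(0)$.
Modulo $\cI_{j+1}$, the product of $e_j$ with any element of $\fm$ vanishes.
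Reducing the equations for $x^\star$ and $\lambda^\star$ modulo $\cI_{j+1}$ therefore gives
\begin{align*}
F_1(x_0,0)\,x_j&=-\big[F(x_{<j}(y),y)\big]_j, &&1\le j<a,\\
F_1(x_0,0)^\top\lambda_j&=-\big[F_1(\bar x(y),y)^\top\lambda_{<j}(y)+g_1(\bar x(y),y)\big]_j, &&0\le j<b.
\end{align*}
Each right-hand side is a fixed combination of derivatives at $(x_0,0)$, of order at most $p+1$, contracted with earlier coefficients.
It takes $O(1)$ calls to evaluate.
Since $\norm{F_1^{-1}}\le C$, induction shows that the coefficients are bounded, and that each is locally a $C$-Lipschitz function of the earlier ones.
(Taking $\cI=\cJ=0$ shows that all Taylor coefficients of $x^\star$ and $\lambda^\star$ up to order $p$ are bounded.)
Thus $a+b$ successive solves at accuracy $\eps$ give all coefficients within $C\eps$.

\paragraph{Output.}
The entries of $\xi=\bar x-x^\star$ lie in $\cI$, and those of $\zeta=\bar\lambda-\lambda^\star$ lie in $\cJ$.
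We have $\nabla_x\cL(x^\star,\lambda^\star,y)=0$ and $F(x^\star,y)=0$.
Taylor's formula with integral remainder gives
\[
\cL(\bar x,\bar\lambda,y)-h(y)=\xi^\top E(y)\,\xi+\zeta^\top E'(y)\,\xi
\]
for smooth matrices $E,E'$.
The right-hand side lies in $\cI^2+\cI\cJ=\cI\cJ$, so exact coefficients give exactly $\cD h$.
The output takes $O(1)$ calls and is locally $C$-Lipschitz in the coefficients.
Its error is thus at most $C\eps$, and rescaling $\eps$ adds $O(1)$ calls.

\paragraph{Value functions.}
On $\Val$, compute $x_j$ within $C\eps$ for $j<b$, and then within $C\sqrt\eps$ for $b\le j<a$.
The triangular order allows this, and the leading cost is $(b+\frac{a-b}2)\,n(\eps)=\frac{a+b}2n(\eps)$.
Let $\hat x$ be the resulting polynomial, and apply $\cD$ to $f(\hat x(y),y)$.
With $\xi=\hat x-x^\star$,
\[
f(\hat x,y)-h(y)=\xi^\top E(y)\,\xi,\qquad E(y)=\int_0^1(1-t)F_1(x^\star+t\xi,y)\,dt,
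\]
and the Taylor coefficients of $E$ up to order $p$ are bounded.
In $\cR$ we have $\xi=\xi_{\cI}+\xi_{\cJ}+\xi_0$.
Here $\xi_{\cI}$ has entries in $\cI$ and coefficients of norm $O(1)$, $\xi_{\cJ}$ has entries in $\cJ$ and coefficients $O(\sqrt\eps)$, and $\xi_0$ has coefficients $O(\eps)$.
The terms that pair $\xi_{\cI}$ with $\xi_{\cI}$ or $\xi_{\cJ}$ lie in $\cI\cJ$.
All other terms are $O(\eps)$. \qed

\subsection{Proposition~\ref{prop:core}}\label{app:lower}

Let $N$ be large, and put $s=q(1-1/N)$, $\eta=N^{-2}$ and $d=N^7$.
Note that $s^N\ge q^N/4$.
All $o(1)$ terms are as $N\to\infty$, uniformly over algorithms.

\paragraph{Step 1: the random matrix.}
In (S), let $W$ be a GOE matrix, with variance $1/d$ off the diagonal and $2/d$ on it. Set
\[
\bar A=(s+s^{-1})I+W,\qquad A=\bar A/(s+s^{-1}+2+\eta).
\]
In (C), let $U$ be Haar orthogonal, and let $Z$ be independent of $U$ with i.i.d.\ $\mathcal N(0,1/d)$ entries. Set
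\[
A=\bar A=I-sU-\eta Z .
\]
We use the bounds $\Pr(\norm W>2+\eta)\le2e^{-d\eta^2/4}$ and $\Pr(\norm Z>3)\le e^{-d/2}$ \citep{ds}.
In (S),
\[
\frac{q+q^{-1}+2}{q+q^{-1}-2}=\kappa,\qquad s+s^{-1}\ge q+q^{-1}+\frac{q^{-1}-q}N\ge(q+q^{-1})\Big(1+\frac\eta2\Big).
\]
In (C), $s+3\eta\le q$.
So $A$ is allowed whenever these norm bounds hold, which has probability $1-o(1)$.
By averaging, we may fix the seed of the algorithm.
It is then deterministic, and succeeds with probability at least $2/3-o(1)$ on the random $A$.

\paragraph{Step 2: what the algorithm knows.}
In (S), we may assume that it makes exactly $N$ queries $v_1,\dots,v_N$, and that they are orthonormal.
Let $P_j=Q_j$ be the projector onto the orthogonal complement of $v_1,\dots,v_j$.
Query $j$ reveals $a_j=v_j^\top Wv_j$ and $w_j=P_jWv_j$.
By orthogonal invariance and induction, given the past, these are independent with laws $\mathcal N(0,2/d)$ and $\mathcal N(0,P_j/d)$, and $P_jWP_j$ is an independent GOE block with the original variances.
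Define
\[
A_j=\bar A-P_j\bar AP_j+s^{-1}P_j=s^{-1}I+\sum_{i\le j}\big((s+a_i)v_iv_i^\top+v_iw_i^\top+w_iv_i^\top\big).
\]

In (C), we strengthen the oracle.
It maintains orthonormal vectors $v_1,v_2,\dots$ and their images $w_i=Uv_i$.
To make a product with $A$, the algorithm chooses the next $v_j$ and is shown $w_j$.
To make a product with $A^\top$, it chooses the next $w_j$ and is shown $v_j$.
In both cases it is also shown $Zv_j$ and $Z^\top w_j$.
Any original query can be answered in this way.
Let $P_j$ and $Q_j$ project onto the complements of $v_1,\dots,v_j$ and of $w_1,\dots,w_j$.
Given $Z$ and the past, Haar invariance makes the revealed vector uniform on the unit sphere of the range of $Q_{j-1}$ (for $w_j$) or of $P_{j-1}$ (for $v_j$).
Given $U$ and the history, $Q_jZP_j$ is a block of i.i.d.\ Gaussians.
Define
\[
A_j=I-sU(I-P_j)-\eta(Z-Q_jZP_j).
\]

In both settings, $A_j$ is determined by the first $j$ answers, and
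\begin{equation}\label{eq:support}
\bar A-A_j=Q_j(\bar A-A_j)P_j .
\end{equation}
Put $R_j=P_jA_j^{-1}B$ and $R_j'=Q_jA_j^{-\top}B$, or $0$ if $A_j$ is singular.
In (S) these coincide.

\paragraph{Step 3: answers are nearly orthogonal to the past.}
Let $K_j$ be spanned by the ranges of $R_{j-1}$ and $R'_{j-1}$, all $v_i,w_i$ with $i<j$, and the vector chosen at step $j$.
It is determined before answer $j$, and has dimension at most $2m+2N$.
Let $\mathcal E$ be the event that the norm bounds of Step~1 hold and that, for every $j\le N$:
\begin{itemize}
\item the revealed vector ($w_j$, or $v_j$ for a transposed query) has a projection on $K_j$ of norm at most $\eta$;
\item in (S), $|a_j|\le\eta$ and $|\norm{w_j}^2-1|\le\eta$.
\end{itemize}
Each of these quantities has conditional second moment $O(N/d)$.
By Markov's inequality and a union bound, $\Pr(\mathcal E)\ge1-o(1)-O(N^2/(d\eta^2))=1-o(1)$.

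On $\mathcal E$, we have $\norm{A_j},\norm{A_j^{-1}}\le C$.
In (C), this follows from $\norm{I-A_j}\le s+6\eta\le q$.
In (S), put $L=\sum_{i\le j}w_iv_i^\top$.
The Gram matrix of the $w_i$ is within $O(N\eta)$ of the identity, so $L^\top L=I-P_j+O(1/N)$. Hence
\[
A_j=s^{-1}(I+sL)^\top(I+sL)+O(1/N),\qquad\norm L\le1+O(1/N),
\]
and both bounds follow from $s\le q<1$.

\paragraph{Step 4: one query gains at most one factor $q$.}
We work on $\mathcal E$.
Let $\Delta_j=A_j-A_{j-1}$.
By \eqref{eq:support}, $\Delta_j=Q_{j-1}\Delta_jP_{j-1}$.
The resolvent identity gives the exact recursion
\[
R_j=\Theta_jR_{j-1},\qquad\Theta_j=P_j(I-A_j^{-1}\Delta_j).
\]
The matrices $R_j'$ obey the same recursion with $Q_j$, $A_j^\top$ and $\Delta_j^\top$.
Write $v=v_j$ and $w=w_j$, and let $z$ be a unit vector in the range of $R_{j-1}$.
Then $P_jz=z-\langle v,z\rangle v$.

In (S), the symmetric matrix $A_{j-1}-s^{-1}I$ has bounded norm and range in $K_j$, so $A_{j-1}w=s^{-1}w+O(\eta)$.
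Using $\langle v,w\rangle=0$ and $\langle w,z\rangle=O(\eta)$, we get
\[
A_j(sw)=w+sv+O(\eta),\qquad\Delta_jz=\langle v,z\rangle(w+sv)+O(\eta).
\]
Therefore $\Theta_jz=z-\langle v,z\rangle v-s\langle v,z\rangle w+O(\eta)$.

In (C), $\Delta_j=-swv^\top+O(\eta)$.
Suppose that the algorithm chose $v$.
Then $A_jw=w+O(\eta)$ and $P_jw=w+O(\eta)$, so $\Theta_jz=z-\langle v,z\rangle v+s\langle v,z\rangle w+O(\eta)$.

In both cases, $w$ is orthogonal to $v$ and $z$ up to $O(\eta)$, so
\[
\norm{\Theta_jz}^2=1-(1-s^2)\langle v,z\rangle^2+O(\eta).
\]
On the range of $R_{j-1}$, this quadratic form is within $O(\eta)$ of the identity minus a rank-one form of norm at most $1-s^2$.
Its determinant is at least $s^2-C\eta$. Hence
\begin{equation}\label{eq:step}
\vol(R_j)\ge s(1-C\eta)\vol(R_{j-1}).
\end{equation}
In (C), the same query maps each unit $z'$ in the range of $R'_{j-1}$ to $z'+O(\eta)$, because $\langle w,z'\rangle=O(\eta)$. Thus
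\begin{equation}\label{eq:other}
\vol(R_j')\ge(1-C\eta)\vol(R'_{j-1}).
\end{equation}
For a transposed query, the roles of $R$ and $R'$ in \eqref{eq:step} and \eqref{eq:other} are exchanged.

Now let $Y=P_NA^{-1}B$ and $Y'=Q_NA^{-\top}B$.
By \eqref{eq:support} and the resolvent identity,
\[
R_N=P_N\big(I+A_N^{-1}(\bar A-A_N)\big)\,P_N\bar A^{-1}B .
\]
So $\vol(R_N)\le C\vol(Y)$, and likewise $\vol(R'_N)\le C\vol(Y')$.
Initially $\vol(R_0),\vol(R_0')\ge c$.
Multiplying the $N$ steps, we obtain on $\mathcal E$
\begin{equation}\label{eq:volume}
\vol(Y)\vol(Y')\ge c\,q^{\omega N},\qquad\norm Y,\norm{Y'}\le C .
\end{equation}

\paragraph{Step 5: from volume to sensitivity.}
Let $S_i=\nabla\Phi_i(G)$.
By \eqref{eq:ncmax}, there are $t$ and $X_i\in\R^{t\times t}$ such that $S=\sum_iS_i\otimes X_i$ has rank at least $rt$.
The same $X_i$ work in a neighborhood of $G$.
By compactness of $\cG$, we can choose $(t,X_i)$ from a fixed finite list, so that the exterior power satisfies $\norm{\wedge^{rt}S}\ge c$.

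The least singular value of $\wedge^{rt}(Y\otimes I_t)$ is the $t$-th power of the product of the $r$ smallest singular values of $Y$.
Since $\norm Y\le C$, it is at least $c\vol(Y)^t$.
The same holds for $Y'$. Consequently,
\[
\Big\|\sum_i(Y'S_iY^\top)\otimes X_i\Big\|^{rt}\ge\Big\|\wedge^{rt}\big((Y'\otimes I_t)\,S\,(Y\otimes I_t)^\top\big)\Big\|\ge c\,\big(\vol(Y)\vol(Y')\big)^t .
\]
With \eqref{eq:volume}, this gives on $\mathcal E$
\begin{equation}\label{eq:sens}
\max_i\norm{Y'S_iY^\top}\ge\theta,\qquad\text{where }\theta=c\,q^{\omega N/r}.
\end{equation}

\paragraph{Step 6: from sensitivity to error.}
Condition on the history, and in (C) also on $U$.
We do not condition on $\mathcal E$.
The output $\hat\Phi$ is now fixed.
In orthonormal bases of the ranges of $Q_N$ and $P_N$, the block $Q_NAP_N$ has at most $d^2$ free entries $\xi_e$.
They are independent Gaussians with densities at most $C\sqrt d/\eta$, and they determine $A$.

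A perturbation $E=Q_NEP_N$ of $A$ changes $\Phi_i(G)$ at first order by $-\langle Y'S_iY^\top,E\rangle$.
So \eqref{eq:sens} implies $|\partial\Phi_i/\partial\xi_e|\ge\theta/d$ for some $i$ and $e$.

Fix $i$, $e$, and all entries other than $\xi_e$.
Varying $\xi_e$ changes $A$ by a multiple of a fixed matrix of rank at most two.
By Cramer's rule, the entries of $G$ are ratios of polynomials of degree at most two in $\xi_e$.
On any such line that meets $\mathcal E$, the function $\Phi_i(G)$ is therefore rational of degree at most $C$.
Unless it is constant, it takes each value at most $C$ times.
By the change of variables formula, the set
\[
\big\{\xi_e:\ |\Phi_i(G)-\hat\Phi_i|\le\eps,\ \ |\partial\Phi_i/\partial\xi_e|\ge\theta/d\big\}
\]
has Lebesgue measure at most $C\eps d/\theta$.
Multiply by the density bound, sum over $i$ and $e$, and average over the conditioning. This gives
\[
\tfrac23-o(1)\le\Pr(\mathcal E\text{ and success})\le C\,d^{7/2}\eta^{-1}\eps/\theta\le CN^{27}\eps/\theta,
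\]
which is the first claim.
The second follows by padding $N$ to be large enough and taking logarithms: if $N\le(r/\omega)\,n(\eps)$, then $\log N=O(\log\log(1/\eps))$. \qed

\subsection{Proposition~\ref{prop:whole}}\label{app:whole}

\paragraph{Lower bound.}
Use the instances in the proof of Theorem~\ref{thm:main} with $u(y)=(1,y_1)$, and add $\frac12\norm y^2$ to $g$.
Let $M=G$ on $\Fix$ and $M=G_{21}$ on $\Min$, with indices in $\{0,1\}$.
Then $h=\frac12\norm y^2+\tau^2u^\top Mu$.
For small $\tau$, the instance lies in the restricted class, and
\[
y_1^\star=-\frac{\tau^2(M_{01}+M_{10})}{1+2\tau^2M_{11}},\qquad
\nabla_My_1^\star=-\frac{\tau^2}{1+2\tau^2M_{11}}\begin{bmatrix}0&1\\1&2y_1^\star\end{bmatrix}.
\]
The last matrix is always invertible.
Prop.~\ref{prop:core} applies with $(r,\omega)=(2,1)$ on $\Fix$ and $(r,\omega)=(4,2)$ on $\Min$.

\paragraph{Upper bound.}
We use a chord method with the standard block elimination.
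Let $b=\log(1/\eps)$ and $\theta=\exp(-b^{1/3})$.
Write $z=(x,\lambda,y)$, and let $z^\star=(x^\star(y^\star),\lambda^\star(y^\star),y^\star)$, so that $\nabla\cL(z^\star)=0$.
Run projected gradient descent on the unit ball with hypergradients of accuracy $c\theta$, and then solve once more for $x^\star$ and $\lambda^\star$.
This finds $z_0$ with $\norm{z_0-z^\star}\le\theta$ in $O(\log^2(1/\theta))=O(b^{2/3})$ calls.

Split the Hessian at $z_0$ between $(x,\lambda)$ and $y$:
\[
\nabla^2\cL(z_0)=\begin{bmatrix}\mathcal A&\mathcal B\\\mathcal B^\top&\nabla^2_{yy}\cL\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}\nabla^2_{xx}\cL&F_1^\top\\F_1&0\end{bmatrix}.
\]
Applying $\mathcal A^{-1}$ with relative error $O(\theta)$ takes one linear solve with $F_1$ and one with $F_1^\top$, hence $2n(\theta)+O(1)$ calls.
Compute the $k$ columns of $\mathcal A^{-1}\mathcal B$ once, to this accuracy.
The Schur complement $\nabla^2_{yy}\cL-\mathcal B^\top\mathcal A^{-1}\mathcal B$ equals $\nabla^2h(y^\star)+O(\theta)$, so its inverse is bounded.
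Block elimination now applies $\nabla^2\cL(z_0)^{-1}$ with relative error $O(\theta)$, using a single application of $\mathcal A^{-1}$.

Iterate $z\leftarrow z-\nabla^2\cL(z_0)^{-1}\nabla\cL(z)$ in this inexact form.
Since $\nabla^2\cL$ is $C$-Lipschitz near $z^\star$, each step multiplies $\norm{z-z^\star}$ by at most $C\theta$.
So $b^{2/3}+O(b^{1/3})$ steps suffice.
Each costs $2n(\theta)+O(1)$ calls, for a total of $2n(\eps)+O(b^{2/3})$. \qed

\subsection{Proposition~\ref{prop:forward}}\label{app:forward}

The pair $(\cI,\cJ)=(\fm^2,\cR)$ uses $k+1$ solves and no transposes.
For the lower bound, take the $\Fix$ instance with $u(y)=(1,y_1,\dots,y_k)$.
Then $S_i=\tau^2(\mathbf e_0\mathbf e_i^\top+\mathbf e_i\mathbf e_0^\top)$ for $1\le i\le k$, where the $\mathbf e_i$ are the coordinate vectors of $\R^{k+1}$.

Without transposed queries, \eqref{eq:step} and \eqref{eq:other} give $\vol(Y)\ge cq^N$ and $\vol(Y')\ge c$ on $\mathcal E$.
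Since $\norm{Y'}\le C$, the least singular value of $Y'$ is at least $c$.
By Hadamard's inequality,
\[
\max_i\norm{Y'S_iY^\top}\ge c\max_{0\le i\le k}\norm{Y\mathbf e_i}\ge c\vol(Y)^{1/(k+1)}\ge c\,q^{N/(k+1)} .
\]
Step~6 of Appendix~\ref{app:lower}, with this value of $\theta$, completes the proof. \qed

\end{document}
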